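# A Short Convergence Proof and a Corrected Error Estimate for Newton-Jarratt-like Methods with Accelerators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Shakhno and Shakhov stated a local and a semi-local convergence theorem for the $(m+1)$-step Newton-Jarratt-like method in Banach spaces, under generalized continuity conditions on the first derivative. We derive the local convergence from one identity, which covers every substep after the predictor and involves only the inverse that the method computes. The conditions, the functions $g_0,\dots,g_m$ and the radius of convergence are unchanged. The convergence factor printed in the local theorem is false for every $m\ge2$, as a scalar example shows. We prove the error estimate with the factor $g_m(\|x_0-x^*\|)$ instead, which has the exact order in that example. The semi-local theorem then follows, under its original conditions, from the same lemma and the contraction principle.

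**Keywords:** Newton-Jarratt-like methods; frozen derivative; local and semi-local convergence

**MSC:** 65H10; 65J15; 47J25

## 1. Introduction

Let $B_0$ and $B$ be Banach spaces, let $D\subset B_0$ be convex, and let $F:D\to B$ be Fréchet differentiable. To approximate a solution $x^*$ of

$$F(x)=0, \tag{1}$$

Sharma and Kumar [2] proposed the following method, whose predictor goes back to Jarratt [3]. For a fixed $m\ge2$ and $n=0,1,2,\dots$,

$$
\begin{aligned}
y_n^{(0)}&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
A_n&=F'(x_n)^{-1}F'(y_n^{(0)}),\qquad E_n=\tfrac12(5I-3A_n),\\
y_n^{(1)}&=y_n^{(0)}-\tfrac1{12}(13I-9A_n)F'(x_n)^{-1}F(x_n),\\
y_n^{(j)}&=y_n^{(j-1)}-E_nF'(x_n)^{-1}F(y_n^{(j-1)}),\qquad j=2,\dots,m,\\
x_{n+1}&=y_n^{(m)}.
\end{aligned}\tag{2}
$$

They obtained the order $2m+1$ by Taylor expansion. Argyros, Shakhno and Shakhov [1] studied (2) under conditions on $F'$ alone, and the setting of this paper is theirs. Local analyses of related methods can be found in [4–6]. We know of no other proof of the theorems of [1].

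**Motivation**

- $(P_1)$ The local proof in [1] compares each substep with a Newton step from the starting point of that substep, as is done for another method in [6]. This takes three error decompositions, the inverses $F'(y_n^{(j-1)})^{-1}$, which (2) never forms, and a new bound on the variation of $F'$ at every substep.
- $(P_2)$ The first term of the function $g_1$ in [1] contains the center modulus $w_0$, although it stands for a Newton error estimated there with the full modulus $w$. Moreover, the stated convergence factor does not follow from the preceding estimates.
- $(P_3)$ The semi-local proof needs a second induction through all the substeps.

**Novelty**

- $(P_1)'$ We compare $F'$ with its value at the predictor. One identity, one inverse and one variation bound then handle all later substeps. This also gives a convergence criterion that does not depend on $m$.
- $(P_2)'$ We prove convergence under the conditions of [1], on the whole ball given there, and with $g_1$ as printed. The printed factor cannot be proved, because it is false (Example 1). Replacing it is our only change to the conclusion of the local theorem.
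- $(P_3)'$ We deduce the semi-local theorem from the local estimates.

The estimate for a frozen Newton step and the contraction argument are classical [7]. The weights $\frac14,\frac34$ that appear in our identity are those of the Radau quadrature rule, which Noor and Waseem [8] used to construct iterative methods.

Sections 2 and 3 contain the local and the semi-local analysis, Section 4 gives two examples, and Section 5 concludes.

## 2. Local Convergence

We write $S(x,\rho)$ and $S[x,\rho]$ for open and closed balls. For a continuous nondecreasing function $\varphi\ge0$, put

$$\hat\varphi(t)=\int_0^1\varphi(\theta t)\,d\theta=\int_0^1\varphi((1-\theta)t)\,d\theta .$$

Then $\hat\varphi$ is nondecreasing and $\hat\varphi\le\varphi$.

Two textbook facts are used. The first is the Banach lemma: if $\|P-I\|\le a<1$, then $P$ is invertible and $\|P^{-1}\|\le1/(1-a)$. The second is the mean value inequality [9, (8.5.1)]: if $L$ is a bounded linear operator, $\psi$ is continuous, and $\|F'(u+\theta(u_1-u))-L\|\le\psi(\theta)$ for $0\le\theta\le1$, then

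$$\|F(u_1)-F(u)-L(u_1-u)\|\le\|u_1-u\|\int_0^1\psi(\theta)\,d\theta. \tag{3}$$

The conditions of [1] are as follows.

$(C_1)$ The function $w_0\ge0$ is continuous and nondecreasing on $[0,\infty)$, and $w_0(t)=1$ has a smallest positive solution $R_0$.

$(C_2)$ The function $w\ge0$ is continuous and nondecreasing. Let $\overline w^{(i)}(t)$ be either $w((1+g_i(t))t)$ or $w_0(t)+w_0(g_i(t)t)$, where

$$g_0(t)=\frac{\hat w(t)+\frac13(1+\hat w(t))}{1-w_0(t)},\qquad
g_1(t)=\frac{\hat w_0(t)}{1-w_0(t)}+\frac{\overline w^{(0)}(t)(1+\hat w_0(t))}{(1-w_0(t))^2},$$

and, for $j=2,\dots,m$, with $\tau=g_{j-1}(t)t$,

$$
\begin{gathered}
g_j(t)=\left[\frac{\hat w(\tau)}{1-w_0(\tau)}+\frac{\overline w^{(j-1)}(t)(1+\hat w_0(\tau))}{(1-w_0(t))(1-w_0(\tau))}+h(t,\tau)\right]g_{j-1}(t),\\
h(t,\tau)=\frac32\,\frac{\overline w^{(0)}(t)(1+\hat w_0(\tau))}{(1-w_0(t))^2}.
\end{gathered}\tag{4}
$$

Each equation $g_i(t)=1$ has a smallest solution in $(0,R_0)$, and $r$ is the least of these. As in [1, (4)–(6)], the definition of $r$ is understood to entail

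$$w_0(t)<1\quad\text{and}\quad 0\le g_i(t)<1\qquad(0\le t<r,\ \ 0\le i\le m). \tag{5}$$

$(C_3)$ There are a solution $x^*\in D$ of (1) and an invertible $M\in L(B_0,B)$ with

$$\|M^{-1}(F'(u)-M)\|\le w_0(\|u-x^*\|)\qquad(u\in D).$$

$(C_4)$ $\|M^{-1}(F'(u_1)-F'(u))\|\le w(\|u_1-u\|)$ for $u,u_1\in D\cap S(x^*,R_0)$.

$(C_5)$ $S[x^*,r]\subset D$.

In the term that we call $h$, the symbol $w^{(0)}$ of [1] is read as $\overline w^{(0)}$, the bound obtained in [1, (20), (21)].

**Lemma 1.** *Let $F(x^*)=0$, and let the inequalities in $(C_3)$ and $(C_4)$ hold on a ball $S[x^*,t]\subset D$, with continuous nondecreasing $w_0,w\ge0$. Assume $w_0(t)<1$ and $g_0(t)\le1$. Then, for $x\in S[x^*,t]$, the quantities $y^{(0)},A,E,y^{(1)}$ formed from $x$ by (2) exist, and*

$$\|y^{(i)}-x^*\|\le g_i(t)\|x-x^*\|\qquad(i=0,1), \tag{6}$$

$$\|y-EF'(x)^{-1}F(y)-x^*\|\le h(t,\|y-x^*\|)\,\|y-x^*\|\qquad(y\in S[x^*,t]). \tag{7}$$

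**Proof.** Replacing $F$ by $M^{-1}F(x^*+\cdot)$ only translates the iterates, so we may take $x^*=0$ and $M=I$. Put $a=w_0(t)$, $\omega=\overline w^{(0)}(t)$ and $P=F'(x)$. The Banach lemma gives $\|P^{-1}\|\le1/(1-a)$. Throughout, $\|y\|\le t$.

By (3), together with $(C_3)$ and $(C_4)$ respectively,

$$\|Py-F(y)\|\le\big(a+\hat w_0(\|y\|)\big)\|y\|,\qquad \|Px-F(x)\|\le\hat w(t)\|x\|. \tag{8}$$

Hence the frozen Newton step $z(y)=y-P^{-1}F(y)=P^{-1}(Py-F(y))$ satisfies

$$\|y\|+\|z(y)\|\le\frac{1+\hat w_0(\|y\|)}{1-a}\,\|y\|. \tag{9}$$

Since $y^{(0)}=\frac13x+\frac23z(x)$, the second bound in (8) gives (6) for $i=0$.

In particular, $y^{(0)}$ lies in the ball, so $R=F'(y^{(0)})$ exists. For either choice of $\omega$, we have $\|R-F'(u)\|\le\omega$ whenever $\|u\|\le t$. Therefore, using (3) again,

$$\|R-P\|\le\omega,\qquad\|Ry-F(y)\|\le\omega\|y\|. \tag{10}$$

Now define

$$\Phi_\kappa(y)=y-\big(I-\kappa(A-I)\big)P^{-1}F(y).$$

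Then $y^{(1)}=\Phi_{3/4}(x)$ and $y-EP^{-1}F(y)=\Phi_{3/2}(y)$. Because $P(A-I)=R-P$ and $P^{-1}F(y)=y-z(y)$,

$$P\,\Phi_\kappa(y)=(1-\kappa)[Py-F(y)]+\kappa[Ry-F(y)]-\kappa(R-P)z(y). \tag{11}$$

For $\kappa=\frac32$, the first two terms on the right add up to $[Ry-F(y)]+\frac12(R-P)y$. Thus (10) gives

$$\|P\,\Phi_{3/2}(y)\|\le\tfrac32\,\omega\,\big(\|y\|+\|z(y)\|\big).$$

For $\kappa=\frac34$, note that $\hat w(t)\le\omega$ for the first choice of $\omega$, and $a\le\omega$ for the second. In both cases (8) gives $\|Px-F(x)\|\le(\omega+\hat w_0(t))\|x\|$. Thus (10) and (11) give

$$\|P\,\Phi_{3/4}(x)\|\le\hat w_0(t)\|x\|+\omega\,\big(\|x\|+\|z(x)\|\big).$$

By (9) and $\|P^{-1}\|\le1/(1-a)$, these two inequalities yield (7) and the case $i=1$ of (6). $\square$

**Theorem 1.** *Assume $(C_1)$–$(C_5)$, let $x_0\in S(x^*,r)$, and put $e_n=\|x_n-x^*\|$. Then method (2) is well defined, its iterates stay in $S(x^*,r)$, and $x_n\to x^*$. For all $n\ge0$,*

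$$\|y_n^{(i)}-x^*\|\le g_i(e_n)\,e_n\qquad(0\le i\le m), \tag{12}$$

$$e_{n+1}\le c^{\,n+1}e_0,\qquad c=g_m(e_0)\in[0,1). \tag{13}$$

**Proof.** Let $e_n\le t<r$. By (5) and $(C_3)$–$(C_5)$, Lemma 1 applies with $x=x_n$. We claim that $\|y_n^{(i)}-x^*\|\le g_i(t)e_n$ for $0\le i\le m$.

For $i=0,1$ this is (6). If it holds for $i=j-1\ge1$, then $\|y_n^{(j-1)}-x^*\|\le\tau=g_{j-1}(t)t\le t$. Since $h$ is nondecreasing in its second argument, (7) gives

$$\|y_n^{(j)}-x^*\|\le h(t,\tau)\,g_{j-1}(t)\,e_n\le g_j(t)\,e_n,$$

because the other two terms in the bracket of (4) are nonnegative. This proves the claim.

With $t=e_0$, induction on $n$ gives $e_{n+1}\le c\,e_n\le e_0$, and hence (13). With $t=e_n$, the claim is (12). $\square$

**Remark 1.** In place of (13), Theorem 1 of [1] asserts

$$e_{n+1}\le(d^m)^{n+1}e_0,\qquad d=\min\{g_1(e_0),\dots,g_m(e_0)\}. \tag{14}$$

Example 1 disproves this for every $m\ge2$. The reason is that $g_j$ already contains the factors of substeps $1,\dots,j$, so the power $m$ counts them again. If $d$ is instead the largest of the $m$ one-step factors at $t=e_0$, namely $g_1$ and the brackets in (4), then $c\le d^m$, and the inequality in (14) follows from (13).

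We make no claim about the variant of (14) that keeps the cumulative functions $g_j$ and only changes $\min$ to $\max$. The argument of [1] does not establish that variant, since it rests on [1, (12)], which also fails in Example 1.

The proof used only the last term of the bracket in (4). Dropping the other two gives a criterion that is free of $m$.

**Corollary 1.** *Under the assumptions of Lemma 1, suppose that $q=\max\{g_1(t),h(t,t)\}<1$. Then, for every $m\ge2$ and $x_0\in S[x^*,t]$, the iterates of (2) exist, stay in $S[x^*,t]$, and satisfy $\|x_n-x^*\|\le q^{mn}\|x_0-x^*\|$.*

**Proof.** By (6) and (7), each of the $m$ steps $x_n\mapsto y_n^{(1)}\mapsto\dots\mapsto y_n^{(m)}$ multiplies the distance to $x^*$ by at most $q$. $\square$

## 3. Semi-Local Convergence

Here the existence of a solution is not assumed. We recall the conditions of [1] in shorter notation.

$(H_1)$ The function $v_0\ge0$ is continuous and nondecreasing on $[0,\infty)$, and $v_0(t)=1$ has a smallest positive solution $s$.

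$(H_2)$ The function $v\ge0$ is continuous and nondecreasing. Start from $\alpha_0=0$ and $b_0^{(0)}\ge0$. Put $a_n=v_0(\alpha_n)$ and $\beta_n=b_n^{(0)}-\alpha_n$, let $\bar v_n$ be either $v(\beta_n)$ or $a_n+v_0(b_n^{(0)})$, and define

$$
\begin{aligned}
\Lambda_n(b)&=\hat v(b-\alpha_n)(b-\alpha_n)+(1+a_n)\big(b-b_n^{(0)}+\tfrac12\beta_n\big),\\
b_n^{(1)}&=b_n^{(0)}+\frac12\Big(1+\frac{9\bar v_n}{4(1-a_0)}\Big)\beta_n,\\
b_n^{(j)}&=b_n^{(j-1)}+\frac{1}{2(1-a_n)}\Big(1+\frac{3\bar v_n}{1-a_n}\Big)\lambda_{n,j}\qquad(2\le j\le m),\\
\alpha_{n+1}&=b_n^{(m)},\qquad b_{n+1}^{(0)}=\alpha_{n+1}+\frac23\,\frac{\Lambda_n(\alpha_{n+1})}{1-a_{n+1}}.
\end{aligned}
$$

Read literally, [1, (27)] gives $\lambda_{n,j}=\Lambda_n(b_n^{(j-2)})$, whereas the proof in [1] calls for $\lambda_{n,j}=\Lambda_n(b_n^{(j-1)})$. We allow either reading, and we also allow $a_n$ in place of $a_0$ in the second line.

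$(H_3)$ All $\alpha_n$ and $b_n^{(i)}$ are at most some $s_0<s$. All increments are then nonnegative, so $\alpha_n$ increases to a limit $\alpha^*\le s_0$.

$(H_4)$ There are $x_0\in D$ and an invertible $M\in L(B_0,B)$ with $\|M^{-1}(F'(u)-M)\|\le v_0(\|u-x_0\|)$ on $D$, and $b_0^{(0)}\ge\frac23\|F'(x_0)^{-1}F(x_0)\|$.

$(H_5)$ $\|M^{-1}(F'(u_1)-F'(u))\|\le v(\|u_1-u\|)$ for $u,u_1\in D\cap S(x_0,s_0)$.

$(H_6)$ $S[x_0,\alpha^*]\subset D$.

We first prove a criterion that involves no scalar sequences.

**Proposition 1.** *Let $x_0\in D$, let $M\in L(B_0,B)$ be invertible, and let $0\le a\le\frac17$. Put $\rho=\|M^{-1}F(x_0)\|/(1-a)$. Suppose that $S[x_0,2\rho]\subset D$ and that $\|M^{-1}(F'(u)-M)\|\le a$ on this ball. Then (1) has a solution $x^*\in S[x_0,\rho]$, the iterates of (2) exist and stay in $S[x_0,2\rho]$, and*

$$\|x_n-x^*\|\le(2/3)^{mn}\rho .$$

**Proof.** By (3), the map $G(u)=u-M^{-1}F(u)$ is $a$-Lipschitz on $S[x_0,\rho]$. It maps this ball into itself, since $\|G(u)-x_0\|\le a\rho+(1-a)\rho$. The contraction principle gives a fixed point $x^*$, which solves (1).

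We have $x_0\in S[x^*,\rho]\subset S[x_0,2\rho]$. On $S[x^*,\rho]$, the inequalities in $(C_3)$ and $(C_4)$ hold with the constant functions $w_0=\frac17$ and $w=\frac27$. For these, $g_0=\frac56$, $g_1=\frac{11}{18}$ and $h=\frac23$. Corollary 1 applies with $t=\rho$ and $q=\frac23$. $\square$

The next statement is Theorem 2 of [1], except that $(H_5)$ is not needed.

**Theorem 2.** *Assume $(H_1)$–$(H_4)$ and $(H_6)$. Then method (2) is well defined and converges to a solution $x^*\in S[x_0,\alpha^*]$ of (1), with*

$$\|x^*-x_n\|\le\alpha^*-\alpha_n .$$

**Proof.** If $\beta_0=0$, then $F(x_0)=0$ and every iterate equals $x_0$. So let $\beta_0>0$, and put $a=v_0(\alpha^*)<1$.

Since $\lambda_{n,2}\ge\frac12\beta_n$, we have $b_n^{(1)}-b_n^{(0)}\ge\frac12\beta_n$ and $b_n^{(2)}-b_n^{(1)}\ge\frac14\beta_n$. Hence $\Lambda_n(\alpha_{n+1})\ge\frac54(1+a_n)\beta_n$, and

$$\beta_{n+1}\ge\frac56\cdot\frac{1+a_n}{1-a_{n+1}}\,\beta_n\ge\frac56\,\beta_n. \tag{15}$$

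It follows that

$$\alpha^*-\alpha_n\ge\sum_{k\ge n}\beta_k\ge6\,(5/6)^n\beta_0. \tag{16}$$

In particular, $\sum\beta_k$ converges. As $a_n\to a$, the ratio test and (15) force $\frac{1+a}{1-a}\le\frac65$, that is, $a\le\frac1{11}$. By $(H_4)$,

$$\rho=\frac{\|M^{-1}F(x_0)\|}{1-a}\le\frac{1+a}{1-a}\cdot\frac32\,\beta_0\le2\beta_0 .$$

So $2\rho\le\alpha^*$ by (16), and Proposition 1 applies. Together with (16), it gives $\|x_n-x^*\|\le2(2/3)^{mn}\beta_0\le\alpha^*-\alpha_n$. $\square$

**Remark 2.** Condition $(H_3)$ is very restrictive. Suppose that $m\ge3$, or that $\lambda_{n,j}=\Lambda_n(b_n^{(j-1)})$. Then some $\lambda_{n,j}$ equals $\Lambda_n(b_n^{(1)})\ge\beta_n$. This gives $\alpha_{n+1}-b_n^{(0)}\ge\beta_n$, and so $\beta_{n+1}\ge\beta_n$. In these cases $(H_3)$ and $(H_4)$ can hold only if $x_0$ already solves (1). Proposition 1 has no such limitation.

## 4. Numerical Examples

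**Example 1** (failure of (14)). Let $B_0=B=D=\mathbb R$ and

$$F(x)=x+\tfrac23x\sqrt{|x|},\qquad F'(x)=1+\sqrt{|x|}.$$

Take $x^*=0$, $M=1$ and $w_0(t)=w(t)=\sqrt t$, with either choice of each $\overline w^{(i)}$. Conditions $(C_1)$ and $(C_3)$–$(C_5)$ hold with $R_0=1$. Each $g_i$ starts below $1$ and increases continuously to $+\infty$ at the first zero of one of its denominators. Hence $(C_2)$ holds too.

Let $x_0=\varepsilon^2$ with $\varepsilon\downarrow0$. Then $g_1(x_0)$ and all the brackets in (4) are $O(\varepsilon)$, so $g_j(x_0)=O(\varepsilon^j)$. Thus (14) would give

$$|x_1|=O(\varepsilon^{m^2})\,x_0 .$$

We now compute $x_1$, in the notation of the proof of Lemma 1. We have $P=1+\varepsilon$ and $z(y)=O(\varepsilon)y$. Hence $y^{(0)}=(\frac13+O(\varepsilon))x_0$ and $R=1+\varepsilon/\sqrt3+O(\varepsilon^2)$. Identity (11) gives, uniformly for $0<y\le x_0$,

$$\Phi_\kappa(y)=\Big[\Big(1-\kappa+\frac{\kappa}{\sqrt3}\Big)\varepsilon-\frac23\sqrt y+O(\varepsilon^2)\Big]y .$$

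Taking $\kappa=\frac34$ and $y=x_0$, we obtain

$$y^{(1)}=(K_1+o(1))\,\varepsilon x_0,\qquad K_1=\frac{3\sqrt3-5}{12}>0 .$$

In every later substep $\sqrt y=o(\varepsilon)$, so $y$ is multiplied by $(K_2+o(1))\varepsilon$, where $K_2=(\sqrt3-1)/2$. Therefore

$$x_1=\big(K_1K_2^{m-1}+o(1)\big)\,\varepsilon^m x_0 .$$

Since $m^2>m$, estimate (14) fails at $n=0$ for all sufficiently small $x_0>0$. The factor $c=g_m(x_0)=O(\varepsilon^m)$ in (13) has the exact order.

The intermediate estimate [1, (12)] fails as well. It asserts $|y^{(2)}|\le g_2(|y^{(1)}|)\,|y^{(1)}|$, but $g_2(|y^{(1)}|)=O(\varepsilon^3)$ while $y^{(2)}/y^{(1)}\sim K_2\varepsilon$.

**Example 2** ([1, Example 9]). On the unit ball of $\mathbb R^3$ with the maximum norm, let

$$F(u)=\Big(e^{u_1}-1,\ \tfrac{e-1}{2}u_2^2+u_2,\ u_3\Big).$$

Here $x^*=0$, $M=I$, $w_0(t)=(e-1)t$ and $w(t)=e^{1/(e-1)}t$. At $t=\frac18$, the first choice of $\overline w^{(0)}$ gives

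$$w_0(t)<0.215,\quad g_0(t)<0.615,\quad\overline w^{(0)}(t)<0.362,\quad g_1(t)<0.79,\quad h(t,t)<0.98 .$$

By Corollary 1, method (2) converges for every $m\ge2$ whenever $\|x_0\|\le0.125$. The larger of the two radii reported in [1, Table 2], for $m=2$, is $0.123565$.

## 5. Conclusions

After the predictor, every substep of (2) is an instance of the map $\Phi_\kappa$, and identity (11) estimates them all with a single inverse. This proves local convergence under the conditions and on the ball of [1], with the false estimate (14) replaced by (13). The same lemma gives a convergence criterion independent of $m$ and, combined with the contraction principle, the semi-local theorem.
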